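# From Temporal Logic Specifications to Sample Sizes: Which Tasks Need More Data on Longer Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the number of disturbance samples needed for temporal logic planning depends on the formula. Atomic propositions are half-spaces, trajectories are affine in $d$ policy parameters, the cost is convex, and the robust problem is feasible. Sample sizes are worst-case and are given up to constants that depend on the formula. We sort the nontrivial formulas, decidably, into four classes, which may vary periodically with the horizon $N$. At violation level $\epsilon$, the scenario program needs $d/\epsilon$ samples in the first class, $(d/\epsilon)\ln(1/\epsilon)$ in the second, and $(d/\epsilon)\ln(N/\epsilon)$ in the other two. It is optimal among all methods except in the third class. For that class we give an algorithm that needs $O(d/\epsilon^2)$ samples on every horizon. The task "at most one fault, covered by a backup" shows that this rate cannot be improved. On long horizons, any method for this task that satisfies all of its samples needs a number of samples exponential in $1/\epsilon$.

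## 1 Introduction

Linear temporal logic (LTL) describes tasks for systems that operate in uncertain environments. When the uncertainty is known only through recorded realizations, one can choose the cheapest policy that completes the task on every record. Sessa, Frick, Wood and Kamgarpour [1] formulate this *scenario program* for disturbance feedback policies. They show that programs of its form can have arbitrarily many support constraints, so that the convex theory [2] does not apply. They therefore certify an inner approximation, using bounds for mixed-integer programs [3, 4]. The resulting sample size is linear in the number of binary variables, and hence in the horizon.

Other a-priori guarantees for non-convex programs follow from Vapnik–Chervonenkis theory [5, 6] or from sample compression [7]. These reduce the dependence on the horizon to a logarithm, but they count half-spaces and ignore how the formula combines them. Margin bounds need a margin and norm restrictions [8]. A-posteriori certificates [9, 10], used for temporal logic in [11], depend on a complexity that is known only after the program is solved. General conditions for scenario algorithms to generalize are studied in [12], and the gap between empirical risk minimization and optimal proper learning in [13]. Regular languages have been classified by quantum query complexity and by circuit complexity [14, 15]. To our knowledge, it has not been asked which specifications require more data as the horizon grows.

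We answer this question, both for the scenario program and for arbitrary methods, in the worst-case setting of Section 2. There are four contributions. i) We give two decidable algebraic conditions on a formula, (A) and the weaker (B). ii) We determine the sample complexity of the scenario program for every nontrivial formula, up to formula-dependent constants. It is bounded in the horizon exactly when (A) holds. iii) We show that some method has a sample complexity bounded in the horizon exactly when (B) holds. Our method solves the scenario program and then $O(1/\epsilon)$ convex programs in expectation, and it may violate a small fraction of the samples. iv) For one simple task we show that its rate $d/\epsilon^2$ is optimal on long horizons and that violating samples is necessary to attain it.

**Notation.** Words are sequences of bit vectors. For words $u_1,\dots,u_j$ of equal length, $[u_1,\dots,u_j]$ is the set of words each of whose bits agrees with the corresponding bit of some $u_i$. A *literal* prescribes the value of one bit. Constants in $O$, $\Omega$ and $\Theta$ depend only on the formula. All events are assumed measurable.

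## 2 Problem formulation

### 2.1 Specifications and policies

As in [1], consider the system
$$x_{t+1}=A(w_t)x_t+B(w_t)u_t+c(w_t)$$
with a causal policy $\mathbf u=\mathbf H\kappa(\mathbf w)$, where $\kappa$ is fixed. The $d$ free entries of $\mathbf H$ form a vector $h$ in a polytope $\mathcal H$. For a fixed disturbance sequence $\mathbf w$, every state is affine in $h$.

There are $n_p$ atomic propositions, each a linear inequality in the state with coefficients depending on the disturbance. A polyhedral proposition is written as a conjunction of these. To make the setting symmetric under negation, each inequality may be strict or non-strict, depending on the time and the realization. Operational constraints can be included as conjuncts of the formula.

The truth values at times $1,\dots,N$ form a word $z(h,\mathbf w)\in\Sigma^N$, where $\Sigma=\{0,1\}^{n_p}$. For fixed $\mathbf w$, each literal defines an open or closed half-space of parameters, possibly empty or all of $\mathbb R^d$. Let $L$ be the set of finite words satisfying the LTL formula $\varphi$, and let $L_N=L\cap\Sigma^N$. We call these words *accepted*. We use only that $L$ is regular.

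### 2.2 Sample complexity

Let $\mathbb P$ be the unknown law of $\mathbf w$ and let $J:\mathbb R^d\to\mathbb R$ be convex. The violation probability and the robust optimal cost are
$$V(h)=\mathbb P\{z(h,\mathbf w)\notin L\},\qquad J^\circ=\inf\{J(h):h\in\mathcal H,\ V(h)=0\}.$$
We order parameters by cost and break ties lexicographically. Given i.i.d. samples $\mathbf w^{(1)},\dots,\mathbf w^{(K)}$, the scenario program $\mathbf{SP}$ returns the least $h^\star\in\mathcal H$ with $z(h^\star,\mathbf w^{(k)})\in L$ for all $k$. We assume that some $h\in\mathcal H$ has $V(h)=0$ and that $h^\star$ exists almost surely. Then $J(h^\star)\le J^\circ$ almost surely.

A *method* may be randomized and knows everything except $\mathbb P$. It *succeeds* if it returns $h\in\mathcal H$ with $J(h)\le J^\circ$ and $V(h)\le\epsilon$. Fix $\varphi,N,d,\epsilon,\beta$. The sample complexity of a method is the least $K_0$ such that, for all $K\ge K_0$, it succeeds with probability at least $1-\beta$ on every instance. An instance consists of the system, the half-spaces, $\kappa$, $\mathcal H$, $J$ and $\mathbb P$. In particular, $d$ and $N$ are independent parameters.

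We write $K_{\rm SP}$ for the sample complexity of $\mathbf{SP}$ and $K_{\rm opt}$ for that of the best method. We write $K_{\rm con}$ for that of the best *consistent* method, meaning one whose output satisfies all samples. Thus $K_{\rm opt}\le K_{\rm con}\le K_{\rm SP}$.

## 3 Reformulation through conjunctions of literals

We first define the classes. We then derive from their defining conditions convex constraints that have short descriptions on every horizon.

### 3.1 Four classes of specifications

We use the stable semigroup and the syntactic order of a regular language [16, 17]. Let $\mu$ be the syntactic morphism of $L$, and write $u\equiv v$ if $\mu(u)=\mu(v)$. The subsets of a finite monoid form a finite monoid, so there is $\pi\ge1$ with $\mu(\Sigma^\pi)=\mu(\Sigma^{2\pi})=:S$.

Elements of $\Gamma=\Sigma^\pi$ are *blocks*, and lengths in $\Gamma^*$ are counted in blocks. A word in $\Sigma^N$ consists of blocks followed by a *tail* of $\nu=N\bmod\pi$ letters. A word $e\in\Gamma^+$ is *idempotent* if $ee\equiv e$. Fix $\omega\geq1$ such that all $\omega$-th powers are idempotent, and put $D=|S|+1$. Two operations will be used repeatedly.

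*Stretching.* Since $\mu(\Gamma^j)=S$ for all $j\ge1$, every word in $\Gamma^+$ has an equivalent word of any positive length. If an idempotent $e$ contains a block $b$, the equivalent word can have $b$ at any prescribed position other than the first or last. To see this, stretch the two parts of $eee$ on either side of $b$ in the middle copy.

*Pumping.* Mark $D$ blocks of a word. Two of the prefixes ending at marked blocks are equivalent, say $u\equiv uy$. The idempotent $y^\omega$, which contains a marked block, can then be inserted after $uy$ without changing the class of that prefix. Several such insertions can be made at once.

For $u,v\in\Gamma^+$, write $u\preceq v$ if $\alpha u\gamma\in L$ implies $\alpha v\gamma\in L$ for all $\alpha\in\Gamma^*$ and $\gamma\in\Gamma^*\Sigma^\nu$. This preorder is compatible with concatenation. Consider the following conditions, required for all $e,m,m',g\in\Gamma^+$ of equal length with $e$ and $g$ idempotent:
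$$\text{(A)}\quad m'\in[e,m,g]\ \Longrightarrow\ emg\preceq em'g,$$
$$\text{(B)}\quad m'\in[e,g]\ \Longrightarrow\ emg\preceq em'g.$$
Here $m$ is an episode between two repeatable behaviours. Condition (B) allows replacing the whole episode by a mixture of its surroundings. Condition (A) also allows replacing only part of it, so (A) implies (B).

**Definition 3.1.** Let $N\ge3\pi$ and $\emptyset\ne L_N\ne\Sigma^N$. The specification is of

- *class I* if $L_N$ is a subcube, that is, defined by a conjunction of literals;
- *class II* if (A) holds and $L_N$ is not a subcube;
- *class III* if (B) holds and (A) fails;
- *class IV* if (B) fails.

**Proposition 3.2.** *Exactly one class applies. It depends only on $\varphi$ and $N\bmod\pi$, and it is computable.*

*Proof.* The set $L_N$ fails to be a subcube exactly when two accepted words differ in a bit whose flip makes one of them rejected. Stretching the blocks before or after the block containing this bit transfers such a pair to every length at least $3\pi$ with the same residue. If the bit is in the tail, we stretch all the blocks.

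Suppose (A) fails in a context $\alpha,\gamma$. Changing $m$ into $m'$ bit by bit, we may assume that they differ in one bit, where $m'$ agrees with $e$ or $g$. Then $\alpha emgg\gamma$ and $\alpha eemg\gamma$ form a pair as above. So class I implies (A), and the classes are disjoint.

Finally, the quadruples $(\mu(e),\mu(m),\mu(m'),\mu(g))$ permitted by either bitwise premise form the subsemigroup of $S^4$ generated by the quadruples of single blocks. Hence (A) and (B) are finite checks. ∎

### 3.2 Replacing parts of an accepted word

A *feature* is a bit position within a block together with a value. There are $F=2n_p\pi$ features. A feature is *rare in $u$* if fewer than $3D$ blocks of $u$ have it.

**Lemma 3.3.** *Let $u,v\in\Gamma^+$ have equal length greater than $2D$, and let them agree on their first $D$ and last $D$ blocks. Then $u\preceq v$ in each of the following cases.*

*(a) Condition (A) holds, and $v$ has a feature rare in $u$ only at blocks where $u$ has it.*

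*(b) Condition (B) holds, and $v$ has no feature that is rare in $u$.*

*Proof.* (a) First consider a single bit change, outside the first and last $D$ blocks, to a feature that occurs at least $2D$ times. That feature occurs $D$ times on one side of the changed block. Pump an idempotent $e$ to the left of the block and an idempotent $g$ to its right, so that one of them contains the feature. Let $m_0$ and $m_0'$ be the factors between them before and after the change.

Put $m=em_0g$ and $m'=em_0'g$. Stretch $e$ and $g$ to length $|m|$, placing the feature at the position of the changed block. Now $m'\in[e,m,g]$, and (A) gives $em_0g\preceq em_0'g$.

To pass from $u$ to $v$, treat one bit position of the blocks at a time. Alternate changes $0\to1$ and $1\to0$ while both kinds remain, then make the remaining changes. At each step the new feature occurs at least $3D-1\ge2D$ times.

(b) Condition (B) has three consequences, for idempotents $e,g$ of any lengths:
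$$emg\preceq eg\quad\text{for all }m\in\Gamma^*,\tag{1}$$
$$y_1^\omega y_2^\omega\preceq y_1^\omega y_3^\omega y_2^\omega\quad\text{if }y_3\in[y_1,y_2],\tag{2}$$
$$eg\preceq(eg)^\omega.\tag{3}$$
For (1), stretch $e$, $em$ and $g$ to single blocks and replace the middle one by the first. For (2), apply (B) to $y_1^\omega\,y_1^\omega\,y_2^\omega$. For (3), stretch $e,g$ to single blocks and apply (2) to $eg\in[ee,gg]$.

Pump an idempotent $e$ into the common first $D$ blocks and an idempotent $g$ into the common last $D$ blocks. Let $u'$ and $v'$ be the factors of $u$ and $v$ between the insertions. It suffices to prove $eu'g\preceq ev'g$.

Each feature that is not rare occurs at least $D$ times outside the first and last $D$ blocks of $u$. So we can pump idempotents $f_1,\dots,f_j$ into $u'$ that together contain all such features. By (1) and then (3),
$$eu'g\preceq ef_1\cdots f_jg\preceq f,$$
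where $f$ is an idempotent that starts with $e$, ends with $g$ and contains every $f_i$.

Put $y=f\,ev'g\,f$. Let $\mathcal Y$ be the set of words $y'$ of length $|y|$ with $f\preceq f(y')^\omega f$. If $y_1,y_2\in\mathcal Y$ and $y_3\in[y_1,y_2]$, then (1) and (2) give
$$f\equiv ff\preceq fy_1^\omega ffy_2^\omega f\preceq fy_1^\omega y_2^\omega f\preceq fy_1^\omega y_3^\omega y_2^\omega f\preceq fy_3^\omega f.$$
Hence $y_3\in\mathcal Y$.

The set $\mathcal Y$ contains every word of length $|y|$ equivalent to $f$. For each bit of $y$, one such word agrees with $y$ in that bit. For the first or last block, take a word that starts or ends with $f$. For the other blocks, use stretching, since every feature of $y$ occurs in $f$. Correcting one bit at a time, we obtain $y\in\mathcal Y$.

Finally, $fy^\omega f$ has the form $(e\cdots e)\,v'\,(g\cdots g)$. Two applications of (1) give $f\preceq fy^\omega f\preceq ev'g$. ∎

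### 3.3 Conjunctions refined by counterexamples

We describe an accepted word $z$ by a conjunction that is refined whenever a rejected word satisfies it. Given a list $Y$ of earlier counterexamples, we will define a set $\bar T(z,Y)$ of literals. Let $T(z,Y)$ consist of those that are true in $z$. The empty list is *admissible* for $z$. A list $(Y,y)$ is admissible if $Y$ is admissible and $y\in\Sigma^N\setminus L$ satisfies $T(z,Y)$.

**Proposition 3.4.** *Suppose (B) holds. There is an integer $c\geq1$, independent of $N$, and a choice of $\bar T(z,Y)$ for all $z\in L_N$ and admissible $Y$, such that:*

*(i) at most $c$ literals of $\bar T(z,Y)$ are false in $z$;*

*(ii) for fixed $Y$, the set $\bar T(z,Y)$ takes at most $c$ values as $z$ varies;*

*(iii) admissible lists have length at most $c$.*

*If (A) holds, every word satisfying $T(z,\emptyset)$ is accepted.*

*Proof.* We maintain a partition of the block positions into intervals, starting with a single interval. The set $\bar T$ contains two kinds of literals:

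- those that fix the bits of $z$ in the tail and in the first and last $D$ blocks of each interval;
- for each interval $I$ and each feature rare in $z|_I$, those that exclude this feature from every block of $I$.

Under (A), the last assertion is Lemma 3.3(a).

Let a rejected word $y$ satisfy $T$. It agrees with $z$ on the tail and on all intervals of length at most $2D$. By Lemma 3.3(b), applied interval by interval, there is a longer interval $I$ on which $y$ has a feature rare in $z|_I$. Choose such an interval and feature by a fixed rule. Cut $I$ at the first block where $y$ has the feature, into that block and the parts to its left and right.

Since $y$ satisfies $T$, the word $z$ also has the feature at the cut block. Therefore the potential
$$\phi(I)=\sum_{\text{features}}\min\{3D,\ \text{number of occurrences in }z|_I\}\le 3DF$$
is strictly smaller on both the left and the right part. Single blocks are never cut. So there are fewer than $2^{3DF}$ cuts, which gives (iii).

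Each interval contributes fewer than $3DF$ false literals, which gives (i). Given $Y$, the partition is determined by the interval and feature chosen at each cut. Given the partition, $\bar T$ is determined by boundedly many bits of $z$ and by the sets of rare features. This gives (ii). ∎

## 4 Generalization guarantees and their limits

We use a standard consequence of Helly's theorem. If $h$ is the least point of $\mathcal H$ subject to finitely many convex constraints, it is the least point subject to at most $d$ of them, called a *basis*. Indeed, the points of $\mathcal H$ that precede $h$ form a convex set which misses the intersection of the constraints, while $h$ satisfies all of them.

### 4.1 The scenario program

Part (i) below is the classical compression bound [7], and part (iii) is the stable compression argument of [13]. Part (ii) combines Proposition 3.4 with the random selection technique of Clarkson and Shor [18].

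**Proposition 4.1.** *For $K\ge2d$, the probability that $V(h^\star)>\epsilon$ is at most*

*(i) $(6n_pNK/d)^d(1-\epsilon)^{K-d}$ for every formula;*

*(ii) $\binom Kd(c2^{c+1})^d(1-\epsilon)^{K-d}$ if (A) holds;*

*(iii) $4^d(1-\epsilon)^{d\lfloor K/(2d)\rfloor}$ in class I.*

*Proof.* Put $z_k=z(h^\star,\mathbf w^{(k)})$.

(i) Imposing all literals of $z_k$ on sample $k$, for every $k$, gives a convex subset of the feasible set that contains $h^\star$. So $h^\star$ has a basis of at most $d$ among the $2n_pNK$ sampled literals. The least point for a fixed choice of literals is independent of at least $K-d$ samples. If its violation probability exceeds $\epsilon$, it satisfies those samples with probability at most $(1-\epsilon)^{K-d}$. Sum over the choices.

(ii) By Proposition 3.4, the same reasoning gives a basis within the sets $T(z_k,\emptyset)$. Consider the following random guess. Choose $d$ samples uniformly. For each of them, choose uniformly one of the at most $c$ sets $\bar T(\cdot,\emptyset)$, and keep each of its literals with probability $1/2$. Return the least point subject to the kept literals, if it exists.

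Fix $d$ samples that contain the basis. The guess equals $h^\star$ if it picks these samples and their correct sets, drops the at most $cd$ false literals, and keeps the basis. For every multisample this has probability at least $\binom Kd^{-1}(c2^{c+1})^{-d}$. On the other hand, the guess has $V>\epsilon$ and satisfies the other $K-d$ samples with probability at most $(1-\epsilon)^{K-d}$. Dividing gives the bound.

(iii) Each sample imposes a convex constraint. Split the samples into $2d$ groups of size at least $\lfloor K/(2d)\rfloor$. Some $d$ groups determine $h^\star$, which satisfies the other $d$ groups. Sum over the $\binom{2d}d\le4^d$ choices. ∎

### 4.2 A horizon-independent method under condition (B)

Under (B) alone, the conjunctions $T$ need not imply the specification. We use them to construct a policy that is at least as cheap as $h^\star$ and has a shorter description.

Open half-spaces require a margin, which must have a short description too. For a set $I$ of $d+1$ samples, consider the finitely many least points defined by sets of their literals. Let $\tau(I)$ be the minimum of $1$ and all positive distances from these points to the boundary hyperplanes of these samples.

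Choose $I$ to contain the samples of a basis of $h^\star$, as in Proposition 4.1(i), and a sample whose hyperplane is at the smallest positive distance from $h^\star$, if there is one. Given a list $Y_k$, let $U_k$ be the intersection of the half-spaces that $T(z_k,Y_k)$ defines on sample $k$, with each open half-space moved inward by $\tau(I)$ and closed. Then $U_k$ is closed and convex, and it contains $h^\star$.

**Algorithm 1** (policy synthesis under (B)). Put $R=\lceil48(c+1)/\epsilon\rceil$ and $\rho=Rd/K$.

1. Solve $\mathbf{SP}$, put $z_k=z(h^\star,\mathbf w^{(k)})$, and choose $I$.
2. Toss independent coins $\xi_{k,r}$, for $k\le K$ and $r\le R$, with head probability $\rho$. Put $W=\emptyset$ and $E_0=\{1,\dots,K\}$, and let all $Y_k$ be empty.
3. For $r=1,\dots,R$:
   - add to $W$ every $k\in E_{r-1}$ whose coin $\xi_{k,r}$ shows heads;
   - let $h_r$ be the least point of $\mathcal H\cap\bigcap_{k\in W}U_k$;
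   - put $E_r=\{k:z(h_r,\mathbf w^{(k)})\notin L\}$;
   - for each $k\in E_r$, append $z(h_r,\mathbf w^{(k)})$ to $Y_k$ if $h_r\in U_k$, and otherwise *reset* $Y_k$ to the empty list.
4. If $|W|\le12(c+1)Rd$, at most $K/4$ samples have any head, and some $r\geq1$ has $|E_r|\le\epsilon K/4$, return the first such $h_r$. Otherwise go to step 2.

Resampling violated constraints is an idea of Clarkson [19]. The coin-flipping step in the next proof adapts the sampling lemma of Gärtner and Welzl [20].

**Theorem 4.2.** *Suppose (B) holds. There is a constant $C$, depending only on $\varphi$, such that for*
$$K\ge C\left(\frac d{\epsilon^2}+\frac1\epsilon\ln\frac1\beta\right)$$
*Algorithm 1 succeeds with probability at least $1-\beta$. It executes steps 2–4 at most twice in expectation.*

*Proof.* Take $C$ large enough that $K\ge24R^2d$. The lists $Y_k$ remain admissible and $h^\star\in U_k$. Hence every $h_r$ exists and $J(h_r)\le J(h^\star)\le J^\circ$. Call one execution of steps 2–4 a *pass*.

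*Each pass returns with probability at least $1/2$.* Fix the samples. For each $k$, divide the rounds into *epochs*, with a new epoch starting at round $s$ whenever $k\in E_{s-1}$. The set $U_k$ and the membership of $k$ in $W$ are the same for all programs solved in an epoch. Call $(k,r)$ a *miss* if $r$ is the first round of its epoch with $h_r\notin U_k$. Every reset ends an epoch that contains a miss.

Suppose $(k,r)$ is a miss in an epoch starting at $s$. Then $k\notin W$ in round $r$, so $\xi_{k,s}$ shows tails. Turn this coin to heads. The points $h_1,\dots,h_{r-1}$ do not change, because $h_s,\dots,h_{r-1}$ lie in $U_k$. In round $r$ the constraint $U_k$ is now *supporting*, meaning that its removal changes the solution.

For fixed $(k,r)$ this map of coin outcomes is injective, since $s$ is the round in which $k$ now enters $W$. It multiplies probabilities by $\rho/(1-\rho)$. Supporting constraints belong to every basis, so each round has at most $d$ of them. Summing over $k$ and $r$, the expected number of misses is at most $Rd/\rho=K$.

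By Proposition 3.4(iii), a sample that is reset $j$ times lies in at most $c+(c+1)j$ of the sets $E_1,\dots,E_R$. Also, $\xi_{k,r}$ is independent of $E_{r-1}$. Therefore
$$\mathbb E\sum_{r=0}^R|E_r|\le2(c+1)K,\qquad \mathbb E|W|\le2(c+1)Rd.$$
The expected number of samples with a head is at most $R^2d\le K/24$. By Markov's inequality, each of the three tests in step 4 fails with probability at most $1/6$.

*The output can be guessed.* Consider a simulator that sees the coins, the samples with a head, and a uniformly chosen set of $d+1$ samples, from which it computes the margin. It guesses the returned round uniformly. It selects each literal of each sample with a head independently with probability $1/2$. It then imitates step 3 as follows.

It can tell when a sample with a head is violated, and hence when it enters $W$. At that moment it guesses the length $j\in\{0,\dots,c\}$ of $Y_k$. This determines $Y_k$: because of the resets, the list consists of the words from the last $j$ rounds in which $k$ was violated. Samples in $W$ are never reset, so the simulator can update $Y_k$ from then on. For each of the at most $c+1$ values that $Y_k$ then takes, it guesses $\bar T(z_k,Y_k)$ among the at most $c$ possibilities and imposes the selected literals of that set, with the margin.

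Suppose the pass returns. The simulator reproduces its output if all guesses are right, the at most $c(c+1)$ false literals of each $k\in W$ are unselected, and a basis of literals for each round is selected. Indeed, by induction each simulated program is then a relaxation of the true one that contains a basis. Basis literals are true in $z_k$, so these requirements are compatible. Their probability is at least
$$\eta=\binom K{d+1}^{-1}R^{-1}\,2^{-Rd}\left((c+1)c^{c+1}2^{c(c+1)}\right)^{-12(c+1)Rd}.$$
Thus $\ln(1/\eta)=O(d/\epsilon+d\ln(K/d))$.

*Conclusion.* When at most $K/4$ samples have a head, the simulator's output is independent of at least $K/2$ unseen samples. If it has $V>\epsilon$, Chernoff's bound shows that it violates at most $\epsilon K/4$ of them with probability at most $\exp(-\epsilon K/16)$. Hence one pass returns a point with $V>\epsilon$ with probability at most $\eta^{-1}\exp(-\epsilon K/16)$. Repeating passes multiplies this by at most two. The result is at most $\beta$ when $C$ is large enough. ∎

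### 4.3 Lower bounds and the classification

From now on, $d\ge2$, $\epsilon\le1/64$, $\beta\le1/4$, and $N$ exceeds a threshold depending on $\varphi$.

**Proposition 4.3.** *The following bounds hold.*

*(i) In every class, $K_{\rm opt}=\Omega((d+\ln(1/\beta))/\epsilon)$.*

*(ii) In classes II–IV, $K_{\rm opt}=\Omega((d/\epsilon)\ln(1/\epsilon))$.*

*(iii) In class IV, $K_{\rm opt}=\Omega((d/\epsilon)\ln N)$.*

*(iv) In classes III and IV, $K_{\rm SP}=\Omega((d/\epsilon)\ln N)$.*

The proof is given in Appendix A. We can now state the main result.

**Theorem 4.4.** *In the above parameter range, the sample complexities have the following orders, with $\epsilon^{-1}\ln(1/\beta)$ added to every expression.*

| Class | $K_{\rm SP}$ | $K_{\rm opt}$ |
|---|---|---|
| I | $\frac d\epsilon$ | $\frac d\epsilon$ |
| II | $\frac d\epsilon\ln\frac1\epsilon$ | $\frac d\epsilon\ln\frac1\epsilon$ |
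| III | $\frac d\epsilon\ln\frac N\epsilon$ | between $\frac d\epsilon\ln\frac1\epsilon$ and $\frac d\epsilon\min\{\ln\frac N\epsilon,\frac1\epsilon\}$ |
| IV | $\frac d\epsilon\ln\frac N\epsilon$ | $\frac d\epsilon\ln\frac N\epsilon$ |

*In particular, along a residue class of horizons modulo $\pi$, $K_{\rm SP}$ is bounded if and only if (A) holds, and $K_{\rm opt}$ is bounded if and only if (B) holds.*

*Proof.* Solve the bounds of Proposition 4.1 for $K$, and use Theorem 4.2, Proposition 4.3 and $K_{\rm opt}\le K_{\rm SP}$. ∎

**Remark 4.5.** These are worst-case statements about a formula. The lower bounds choose the half-spaces freely, and those involving $\ln N$ use products of polygons with up to $N$ vertices. A particular system may need fewer samples. The constants from Proposition 3.4 are large and have not been optimized.

## 5 Case studies

### 5.1 Common tasks

Invariance, $\Box p$, is of class I.

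The choice between two corridors, $\Box p\vee\Box q$, is of class II. If one of the atoms holds throughout $e$, $m$ and $g$, it holds throughout every $m'\in[e,m,g]$.

For fixed $j\ge1$, the task "$q$ fails at most $j$ times" is also of class II, although it is a union of $\binom Nj$ conjunctions. An idempotent in an accepted word can be repeated, so it contains no failure. Hence $m'$ fails only where $m$ does.

The tasks $\Diamond q$ and $p\,\mathcal U\,q$ are of class IV. Let $e=g=m'$ satisfy $p\wedge\neg q$ throughout, and let $m$ satisfy $q$.

The task $\Box(p\vee q)$ is of class IV as well. Take $p\wedge\neg q$ throughout $e=m$, take $\neg p\wedge q$ throughout $g$, and take $\neg p\wedge\neg q$ throughout $m'$. The same witness applies to the obstacle avoidance formula of [1], which has four disjuncts.

### 5.2 One fault covered by a backup

Suppose that a nominal condition $q$ may fail at most once, and that a backup condition $p$ must hold when it does:
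$$\psi=\Box(q\vee p)\wedge\Box(\neg q\rightarrow\neg\bigcirc\Diamond\neg q).$$
Idempotents in accepted words satisfy $q$ throughout, and so does every $m'\in[e,g]$. Hence (B) holds. Condition (A) fails: let $e=g$ satisfy $q\wedge\neg p$ throughout, let $m$ contain a covered fault, and remove only the backup. Thus $\psi$ is of class III.

**Theorem 5.1.** *For $\psi$, in the parameter range of Section 4.3,*
$$K_{\rm opt}=\Theta\left(\frac d\epsilon\min\left\{\ln\frac N\epsilon,\frac1\epsilon\right\}+\frac1\epsilon\ln\frac1\beta\right),\qquad K_{\rm con}=\Omega\left(\frac d\epsilon\min\left\{\ln N,\ \exp\frac1{800\epsilon}\right\}\right).$$

The proof is given in Appendix A. As $N\to\infty$ with $\beta$ fixed, the best method for $\psi$ needs $\Theta(d/\epsilon^2)$ samples. Consistent methods need a number at least exponential in $1/\epsilon$, and the number needed by the scenario program diverges.

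## 6 Conclusions

For planning with half-space propositions, two decidable conditions on the formula determine whether the worst-case sample size grows with the horizon. One governs the scenario program and the other governs arbitrary methods. Between them lies a class of tasks for which the scenario program is suboptimal by an unbounded factor, and for which convex post-processing removes the dependence on the horizon.

We have not determined the exact order of $K_{\rm opt}$ for every formula of class III. Theorem 5.1 shows that our upper bound is the best possible for the class as a whole.

## Appendix A. Proofs of Proposition 4.3 and Theorem 5.1

All instances use the planar integrator $x_{t+1}=x_t+u_t$ with $x_0=0$. Put $B=\lfloor d/2\rfloor$ and $\mathcal H=G^B$ for a convex polygon or segment $G$. If $d$ is odd, the last parameter is fixed. The initial disturbance announces an index $b\le B$, and the policy applies $u_0=h_b\in G$ and zero afterwards. The later disturbances list the half-planes of the atoms.

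Call $Q\subseteq G$ *realizable* if, for some choice of half-planes, it is the set of points whose word is accepted. The corresponding scenario $(b,Q)$ requires $h_b\in Q$. The set $G$ is realizable, and any unassigned probability is given to $(1,G)$.

The next lemma is a coupon collector argument of the kind used for proper learning in [13, 21].

**Lemma A.1.** *Let $\ell\ge2$ and $8\epsilon(\ell-1)\le1$. Suppose we have realizable sets $Q_{r,j}$ for $r\le n$ and $j\le\ell$, called tests, and $n_f$ further realizable sets, called fences. Suppose that their nonempty intersections have lexicographically least points, and that:*

*(a) for each $\sigma\in\{1,\dots,\ell\}^n$, some point lies in all fences and in all $Q_{r,j}$ with $j\ne\sigma_r$;*

*(b) for each $r$, every point of $G$ that lies in all fences misses some $Q_{r,j}$.*

*Put $K=\lfloor Bn\ln\ell/(64\epsilon)\rfloor$. If $8\epsilon n_f\le1$, then $K_{\rm opt}>K$. If $n_f\ge1$ and $n_f\exp(-K/(2n_fB))\le0.01$, then $K_{\rm con}>K$.*

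*Proof.* Take $J=0$ and draw independent uniform digits $\sigma_{b,r}$. Give mass $\theta=4\epsilon/(Bn)$ to each scenario $(b,Q_{r,j})$ with $j\ne\sigma_{b,r}$. Give mass $1/(2n_fB)$ to each fence for each $b$. The total is at most one, and the robust problem is feasible by (a).

Given the samples, $\sigma_{b,r}$ is uniform on the values $j$ whose tests were not seen. Each test of positive mass is unseen with probability $(1-\theta)^K\ge\exp(-2\theta K)\ge\ell^{-1/8}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, all $\ell-1$ tests of a digit are seen with probability at most $(\ell^{1/8}-1)/(\ell-1)\le0.1$. So any estimate of a digit is wrong with probability at least $0.45$.

If the returned $h_b$ lies in all fences, estimate $\sigma_{b,r}$ by some $j$ with $h_b\notin Q_{r,j}$. Otherwise estimate it arbitrarily. Let $X$ be the fraction of wrong estimates.

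If $8\epsilon n_f\le1$, a missed fence has mass at least $n\theta$, so $V(h)\ge4\epsilon X$. For a consistent method we instead have $V(h)\ge4\epsilon(X-X')$, where $X'$ is the fraction of indices $b$ with an unseen fence. The second hypothesis gives $\mathbb EX'\le0.01$.

In both cases, $V(h)/(4\epsilon)$ dominates a variable that is at most one and has mean at least $0.44$. Hence $V(h)>\epsilon$ with probability at least $0.19/0.75>1/4$. This also holds for some fixed choice of the digits. ∎

Write points of the plane as $(t,\zeta)$. The *cap* of an interval is
$$C[a,b]=\{(t,\zeta):0\le\zeta-t^2\le(t-a)(b-t)\}.$$
It is the part of the region $\zeta\ge t^2$ cut off by a half-plane. Nested intervals have nested caps, and caps of disjoint closed intervals are separated by a vertical line. The *open cap* of $(a,b)$ is obtained by making the second inequality strict.

*Proof of Proposition 4.3.* (i) Placing an accepted word on one side of a line and a rejected word on the other realizes any closed half-plane. Let $G$ be a segment and apply Lemma A.1 with $n=1$, $\ell=2$, no fences, and the two endpoints as tests. This gives $\Omega(d/\epsilon)$.

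Next give mass $2\epsilon$ to one of these two tests, chosen at random, for $b=1$. It is unseen with probability $(1-2\epsilon)^K$, and then any method fails with probability at least $1/2$. This gives $\Omega(\epsilon^{-1}\ln(1/\beta))$.

(ii) There are accepted words $z,z'$ and a rejected word $y\in[z,z']$. Assign $z$ to $t\le j-1$, assign $y$ to $j-1<t<j+1$, and assign $z'$ to $t\ge j+1$. Each bit changes at most once, so $Q_{1,j}=\{|t-j|\ge1\}$ is realizable. Apply Lemma A.1 with $n=1$, $\ell=\lfloor1/(8\epsilon)\rfloor+1$, $G=[1,\ell]\times\{0\}$ and no fences.

For (iii) and (iv), take a violation $\alpha emg\gamma\in L$, $\alpha em'g\gamma\notin L$ of the relevant condition. Absorb $e$ into $\alpha$ and $g$ into $\gamma$. There is $n=\Omega(\ln N)$ such that, for each $M\le2^n$, stretching $\alpha$ gives words of $N$ letters
$$z^s=\alpha e^{s-1}mg^{M-s}\gamma\in L,\qquad y^s=\alpha e^{s-1}m'g^{M-s}\gamma\notin L,\qquad s=1,\dots,M.$$
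Call the $M$ middle factors *slots*. Slot $j$ holds $g$ when $s<j$, holds $m$ or $m'$ when $s=j$, and holds $e$ when $s>j$.

(iii) Here $m'\in[e,g]$. Let $m^*\in[e,g]$ agree with $m$ wherever $e$ and $g$ differ. If $m^*$ is accepted in this context, replace $m$ by it. Otherwise replace $m'$ by it. Then either $m\in[e,g]$, or $m$ and $m'$ differ only where $e$ and $g$ agree.

Let $M=2^n$ and let $G$ be the convex hull of the points $v_s=(s,s^2)$. Divide $G$ into strips $s-\frac12\le t<s+\frac12$, and fix a set $Z$ of indices.

In the first case, assign $z^s$ to strip $s$ if $s\in Z$, and $y^s$ otherwise. Every bit changes at most once from left to right, so the union of the strips in $Z$ is realizable.

In the second case, assign $y^s$ to every strip $s$. The bits of slot $s$ in which $m$ and $m'$ differ are then constant on $G$. For $s\in Z$, flip them at the vertex $v_s$ alone, using a tangent half-plane. This realizes $\{v_s:s\in Z\}$.

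Label the indices by $\{1,2\}^n$, and obtain $Q_{r,j}$ from the indices whose $r$-th digit is not $j$. The strips are closed on the left, so least points exist. Lemma A.1 applies with $\ell=2$ and no fences.

(iv) As in Proposition 3.2, assume that $m$ and $m'$ differ in one *critical* bit, where $m'$ agrees with $e$ or $g$.

Take disjoint closed intervals $I_1,\dots,I_M\subset(-\infty,2)$ with interior points $a_s$. We claim that some realizable set coincides, on the cap of each $I_s$, with $C[a_s,b_s]$ for some $b_s\in[\max I_s,2]$.

Number the intervals from left to right or from right to left, so that the critical bit of slot $s$ must take its value in $m'$ on all caps to the left of $I_s$. Assign $z^s$ to the cap of $I_s$. Each bit is then constant, or changes once between caps, or takes an exceptional value on one cap. In each case it is given by a half-plane.

Now redefine the critical bit of slot $s$ to take its value in $m$ exactly on $C[a_s,b_s]$. Choose $b_s=2$ if it must take that value on the caps to the right, and $b_s=\max I_s$ otherwise. This changes nothing on the other caps. On the cap of $I_s$, the word is $z^s$ inside $C[a_s,b_s]$ and $y^s$ outside it. This proves the claim.

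Put $\lambda_0=1$ and $\lambda_r=\lambda_{r-1}^2/128$. For a binary string $\sigma$, put $t_\sigma=\sum_r\sigma_r\lambda_r$. Let $G$ be the convex hull of the points $v_\sigma=(t_\sigma,t_\sigma^2)$ for $\sigma\in\{0,1\}^n$.

Define $Q_r$ by the claim, using for each $\sigma'\in\{0,1\}^{r-1}$ the interval with centre $t_{\sigma'}$ and radius $\lambda_{r-1}/4$, and the point $a=t_{\sigma'}+\lambda_r$. The centres are at least $\lambda_{r-1}$ apart, so these intervals are disjoint. Since $\sum_{i>r}\lambda_i<\lambda_r\le\lambda_{r-1}/8$, we have $v_\sigma\in Q_r$ exactly when $\sigma_r=1$.

We show that $v_\sigma$ is the unique minimizer of $t$ over $G\cap\bigcap_{r:\sigma_r=1}Q_r$. Let $(t,\zeta)$ be feasible with $t\le t_\sigma$, and put $T_r=\sum_{i\le r}\sigma_i\lambda_i$. We prove by induction that $(t,\zeta)\in C[T_r,2]$. This holds for $r=0$, and there is nothing to prove when $\sigma_r=0$. If $\sigma_r=1$, the induction hypothesis gives $0\le t-T_{r-1}\le2\lambda_r$ and $\zeta-t^2\le4\lambda_r$. Hence
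$$\zeta-t^2+(t-T_{r-1})^2\le8\lambda_r=(\lambda_{r-1}/4)^2.$$
So the point lies in the cap of the interval centred at $T_{r-1}$, and $Q_r$ forces it into $C[T_r,2]$. At $r=n$ we obtain $t=t_\sigma$ and $\zeta=t^2$.

Let $J$ be the sum of the first coordinates of the $h_b$, and give each $(b,Q_r)$ mass $\theta=4\epsilon/(Bn)$. The all-ones vertex is robustly feasible, and $h^\star$ violates exactly the unseen scenarios $(b,Q_r)$. For $K\le Bn/(16\epsilon)$, the expected fraction seen is at most $K\theta\le1/4$. With probability at least $2/3$, more than a quarter are unseen, and then $V(h^\star)>\epsilon$. ∎

*Proof of Theorem 5.1.* Let $2^n\le N$. Given at most $N$ disjoint open intervals, assign one time step to each. At that time, let $q$ fail exactly on the open cap of the interval, and let $p$ hold on a chosen closed cap or nowhere. At unused times let $q$ hold everywhere. This realizes the set obtained from $G$ by deleting each open cap except for the chosen closed cap.

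Start with $[0,1]$ at level $0$. Obtain the next level by replacing each interval by its first and last fifth. Gaps between intervals of one level are at least three times their length. Label the level-$n$ intervals by $\sigma\in\{1,2\}^n$. Let $v_\sigma$ be the point of the parabola above the left endpoint, and let $G$ be the convex hull of these points. Below, each interval is described in the affine coordinate in which it equals $[0,1]$. Such a change of coordinate preserves caps.

For each level $0,\dots,n-1$ define two fences. The first deletes, at every interval of that level, the open cap of $(-1,\frac34)$ except for $C[0,\frac15]$. The second deletes the open cap of $(\frac14,2)$ except for $C[\frac45,1]$. By the gap bound, both are realizable and contain all $v_\sigma$.

We have $t(1-t)<(t+1)(\frac34-t)$ for $t\le\frac12$. By this and symmetry, the two open caps cover $C[0,1]$. By induction on the level, a point of $G$ in all $n_f=2n$ fences lies in the cap of a level-$n$ interval.

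Let $Q_{r,j}$ delete the open cap of $(-1,2)$ at every level-$n$ interval with $\sigma_r=j$. All these sets are closed, and conditions (a) and (b) of Lemma A.1 hold with $\ell=2$.

Taking $n=\lfloor\min\{\log_2N,1/(16\epsilon)\}\rfloor$ gives $K_{\rm opt}=\Omega((d/\epsilon)\min\{\ln N,1/\epsilon\})$. Together with Theorem 4.4, this proves the first assertion.

For the second, take $n=\lfloor\min\{\log_2N,\frac1{200}\exp\frac1{800\epsilon}\}\rfloor$. If $n=0$, the assertion follows from Proposition 4.3(i). Otherwise $\epsilon<1/4000$, so the $K$ of Lemma A.1 is at least $Bn/(200\epsilon)$. Then
$$n_f\exp\left(-\frac K{2n_fB}\right)\le2n\exp\left(-\frac1{800\epsilon}\right)\le0.01,$$
and Lemma A.1 gives $K_{\rm con}>K$. ∎
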